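# The Price of Equivariance All At Once: Tight Width Bounds for Triple-Symmetry Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Triple-symmetry networks respect permutations of $N$ nodes, $F$ features and $C$ labels, and are universal outside an exclusion set. That set contains every task with balanced classes, which raises a question: *what does it cost to remove it?* We answer in terms of the number of pooled channels, summed over all layers, allowing any depth and any continuous entrywise maps. Put $D=F+C$. Outside the exclusion set, $\Theta(N+D)$ channels are necessary and sufficient. Over all domains on which universality is possible, the answer is $\Theta(ND)$. The jump occurs exactly when node symmetry is enforced together with feature or label symmetry. It already appears when the task is to copy the label of an identical example. With two classes of $k$ labelled nodes each, this takes $(2+o(1))kF$ channels along an infinite family of sizes. With one more labelled node, $O(k+F)$ channels suffice.

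## 1 Introduction

A graph foundation model must accept features and classes that it has never seen. Finkelshtein, Ceylan, Bronstein and Levie (2025) address this with *triple-symmetry networks* (TSNets), which treat nodes, features and labels as three unordered sets. They prove that TSNets are universal on compact domains avoiding an exclusion set, and they build graph models, TS-GNNs, from the same layers.

Their theorem gives no bound on the number of channels. It also excludes every input in which two classes have equally many labelled nodes. Such inputs are standard in few-shot learning and in the usual Cora, Citeseer and Pubmed splits. One would therefore like a version with few channels and a smaller exclusion set. *How far can these two improvements be made together?*

**Contributions.** We determine the optimal number of pooled channels on both sides of the exclusion set.

- **Linear width outside the exclusion set.** Here $\Theta(N+D)$ channels are necessary and sufficient, although the input has $ND$ coordinates (Theorem 4.1).
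- **Quadratic width in general.** Everything TSNets can approximate, they can approximate with $O(ND)$ channels. Some domains require $\Omega(ND)$ (Theorem 4.2).
- **The responsible symmetries.** Any one symmetry has linear cost, as do feature and label symmetry together. Node symmetry combined with either of the others has quadratic cost (Corollary 4.3).
- **A natural task with a sharp constant.** We prove the quadratic bound for copying labels, and extend it to TS-GNNs with arbitrary continuous aggregation (Section 5).

## 2 Background: Symmetries, Pooling, and Identifiers

**Inputs and targets.** Throughout, $N\ge4$ and $F,C\ge2$. An input is a matrix $Z=(X,Y)\in\mathbb R^{N\times D}$ with $F$ feature columns and $C$ label columns. The group $G=S_N\times S_F\times S_C$ permutes the rows and the two blocks of columns. A *domain* is a compact $G$-invariant set $\mathcal K$. A *target* is a continuous map $\mathcal K\to\mathbb R^{N\times C}$ that is $(S_N\times S_C)$-equivariant and $S_F$-invariant. Approximation is always uniform.

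The *exclusion set* $\mathcal E$ consists of the inputs in which two rows, two feature columns, or two label columns have equal sums.

**Pooling networks.** Entry $(i,j)$ starts in the state $h_{ij}=(Z_{ij},\tau_j)$, where $\tau_j=1$ for label columns and $\tau_j=0$ otherwise. A *step* uses a continuous real function $\varphi$ and appends one number to every state:

$$
\sum_{j'}\varphi(h_{ij'})\quad\text{(row step)}\qquad\text{or}\qquad\sum_{i'}\varphi(h_{i'j})\quad\text{(column step)}.
$$

Each step has its own $\varphi$. The output is $\rho(h_{i,F+c})$ for a continuous $\rho$. The *pooled width*, or simply *width*, is the number of steps. A *label step* is a column step whose $\varphi$ does not vanish identically on states with $\tau=1$.

**Relation to TSNets.** A TSNet layer combines each input channel linearly with its column sums, its two blockwise row sums and its two blockwise totals. Thus a TSNet whose layers have $K^{(\ell)}$ input channels is a pooling network of width at most $5\sum_\ell K^{(\ell)}$, with at most $\sum_\ell K^{(\ell)}$ label steps.

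Conversely, allow biases and a continuous non-polynomial activation. Entrywise TSNet layers then approximate each $\varphi$, the readout $\rho$ and the identity on compact sets (Leshno et al., 1993). So a pooling network of width $w$ is a uniform limit of TSNets that pool only $w$ channels in total.

**Identifiers.** We drop a symmetry by adding an identifier to the initial state: $i$ for nodes, $(1-\tau_j)j$ for features, or $\tau_jj$ for labels. Targets remain fully symmetric. For $\mathcal S\subseteq\{\text{node},\text{feature},\text{label}\}$, an *$\mathcal S$-network* has identifiers for the symmetries outside $\mathcal S$.

Let $W_{\mathcal S}(\mathcal K)$ be the least width at which $\mathcal S$-networks approximate every target on $\mathcal K$, or $\infty$ if there is none. We write $W(\mathcal K)$ when all three symmetries are enforced.

## 3 Related Work

**Equivariant universality.** Row-and-column layers go back to Hartford et al. (2018). Maron et al. (2020) introduced an exclusion set of the kind used by Finkelshtein et al. (2025). Pacini et al. (2025) prove universality subject to separation constraints. These results do not determine the pooled width.

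**Latent dimension.** For Deep Sets on $n$ points of $\mathbb R^d$, dimension $2nd+1$ suffices (Amir et al., 2023; Dym and Gortler, 2025). Dimension $n$ is necessary for $d=1$ (Wagstaff et al., 2022), and $d(n-1)$ is necessary in general (Syed, Nambiar and Siegel, 2026). The last bound is the closest to ours. It uses the Borsuk–Ulam theorem, concerns a single pooled vector, and holds even with identifiers.

A column step pools $D$ numbers at once, so a dimension count suggests that about $N$ column steps are needed. Our lower bound exceeds this count by a factor of order $D$, holds at every depth, and disappears with identifiers.

**The cost of symmetry.** Arbel et al. (2025) show that optimal in-context predictors are label-equivariant. Bhattacharyya (2026) shows that symmetry adds few parameters on Boolean inputs. On real inputs, continuous canonicalization can be impossible (Dym, Lawrence and Siegel, 2024). Our results measure an obstruction of this type in channels.

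**Borrowed techniques.** We use the shifted grids of Kolmogorov (1957) and cut-and-paste arguments from communication complexity (see Abelson, 1980; Loukas, 2020). The dimension count in Appendix C.1 follows Dym and Gortler and Amir et al., but is spread across layers instead of repeated in each. Appendix D uses the binary-tree manifolds of Hung (1990) and Gromov (2003), and dual Stiefel–Whitney classes as in Chisholm (1979). The facts in its Steps 2 and 3 are known in that literature (see Blagojević et al., 2021), and we include proofs.

## 4 The Width of Universal Triple-Symmetry Networks

### 4.1 Linear Width Outside the Exclusion Set

If the columns can be ordered, different columns can pool different statistics in the same step. The same holds for rows. Outside $\mathcal E$, the network can find such an order itself.

**Theorem 4.1.** *Let $\mathcal K$ be a domain.*

1. *With node identifiers, or with both feature and label identifiers, $W_{\mathcal S}(\mathcal K)\le2(N+D)+3$.*
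2. *If $\mathcal K\cap\mathcal E=\emptyset$, then $W(\mathcal K)\le2(N+D)+\min\{N,D\}+4$.*
3. *If $\mathcal K$ has non-empty interior, then $W_{\mathcal S}(\mathcal K)\ge(N+D-2)/4$ for every $\mathcal S$.*

### 4.2 Quadratic Width Without the Exclusion Set

Universality often remains possible on domains that meet $\mathcal E$, but at a different cost.

**Theorem 4.2.**

1. *For every $\mathcal S$ and every domain, each target that is a uniform limit of $\mathcal S$-networks is computed exactly by an $\mathcal S$-network of width at most $4(N+1)(D+1)$.*
2. *Suppose $\mathcal S$ contains node symmetry and at least one other symmetry. There is a domain $\mathcal K$, a finite union of cubes, with $W(\mathcal K)<\infty$ and*
$$
W_{\mathcal S}(\mathcal K)\ge\tfrac12\lfloor N/4\rfloor(D-2).
$$

The lower bound uses just two columns that cannot be ordered continuously. Together, the two theorems settle all eight choices of symmetries.

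**Corollary 4.3.** *The largest value of $W_{\mathcal S}(\mathcal K)$ is as follows, with absolute implied constants.*

| Enforced symmetries | Domains | Pooled width |
|---|---|---|
| All three | Those disjoint from $\mathcal E$ | $\Theta(N+D)$ |
| All three; node and label; node and feature | Those with $W_{\mathcal S}(\mathcal K)<\infty$ | $\Theta(ND)$ |
| Feature and label; any one; none | All | $\Theta(N+D)$ |

## 5 The Cost of Copying a Label

**The task.** Fix class sizes $k_1,\dots,k_C$ and $\delta>0$. Features lie in the cube $\Omega=\prod_{f=1}^F[2f,2f+1]$, so each feature can be recognized from its value. Class $c$ has $k_c$ nodes with one-hot labels, and the labelled nodes are pairwise at Euclidean distance at least $\delta$. Each has one *copy*, a node with the same features and a zero label row. Thus $N=2\sum_ck_c$.

The *copying domain* is the $G$-orbit of these inputs. The target assigns to each node the label of the labelled node with the same features:

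$$
f(Z)_{ic}=\sum_{i'}\max\{0,\,1-\|x_i-x_{i'}\|/\delta\}\,Y_{i'c}.
$$

Let $\widehat F$ be the least power of two that is at least $F$.

**Theorem 5.1.** *Let $k$ be a power of two and $0<\delta\le1/(8Ck^3)$.*

1. *Let all class sizes equal $k$. Consider a network, with or without feature identifiers, that has fewer than*
$$
(k-1)\widehat F+F
$$
*label steps. On some input in the copying domain, it gives classes 1 and 2 equal scores at every unlabelled node. Its error on each of the $2k$ copies from these classes is therefore at least $1/2$.*
2. *For the same class sizes, $2kF+1$ label steps and $F$ row steps compute the target exactly, without identifiers.*
3. *With label identifiers, or with pairwise distinct class sizes, width $2(N+D)+4$ suffices for arbitrary accuracy.*

The lower bound is always at least $kF$. If $F=2^s+1$, then $\widehat F=2F-2$, so the optimal width is $(2+o(1))kF$ as $k,s\to\infty$.

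For example, take two classes and $F=1025$. Class sizes $(512,512)$ require at least $1{,}047{,}553$ label steps, and $1{,}049{,}601$ suffice. Class sizes $(512,513)$ need at most $6{,}158$ steps in total.

**Do other aggregations help?** Place a copying instance on the leaves of a star, and give the unlabelled hub fixed features. Consider a TS-GNN whose $\ell$-th layer outputs $K^{(\ell)}$ channels. Its aggregations may be arbitrary continuous symmetric maps, including attention. It may also use mixing matrices $T_F\in\mathbb R^{F\times C}$ and $T_C\in\mathbb R^{C\times F}$ with bias terms. We require these to be continuous equivariant functions of the input, as they are for ridge-regularized least squares.

**Corollary 5.2.** *Let $k$, $\delta$ and the class sizes be as in Theorem 5.1(1). If $\sum_\ell K^{(\ell)}<(k-1)\widehat F-F-1$, then on some copying instance this TS-GNN gives classes 1 and 2 equal scores at every unlabelled leaf.*

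## 6 Conclusion

The exclusion set affects the size of a universal TSNet. Linear pooled width suffices outside it, while domains that meet it can require quadratic width. Ordering either axis removes the extra cost.

The bounds concern worst-case error and do not imply failure on typical data. The upper bounds do not control the size of the entrywise maps. Attention between all pairs of nodes is not covered by the lower bounds. We leave open the constants in Corollary 4.3, and whether Theorem 5.1(1) has an analogue when $k$ is not a power of two.

## Appendix A: Background Results

**(A1) Borsuk–Ulam.** If $m<d$, every continuous map $\mathbb S^{d-1}\to\mathbb R^m$ takes equal values at two antipodal points. In particular, every odd such map has a zero.

**(A2) Multiset embeddings** (Amir et al., 2023). For all $n,d$, there is a continuous $\psi:\mathbb R^d\to\mathbb R^{2nd+1}$ such that $\sum_i\psi(x_i)$ determines the multiset $\{x_1,\dots,x_n\}$.

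**(A3) Factorization.** Let $H$ and $g$ be continuous maps from a compact metric space to Euclidean spaces. If $g$ is constant on the fibres of $H$, then $g=\rho\circ H$ for a continuous, everywhere defined $\rho$. Indeed, $H$ is a quotient map onto its compact image, and Tietze's theorem extends the induced map. Consequently, an entry can compute any continuous quantity that its state determines on the domain.

**(A4) Semialgebraic dimension** (Bochnak et al., 1998). Projections do not increase dimension. If all fibres of a semialgebraic map $V\to V'$ have dimension at most $m$, then $\dim V\le\dim V'+m$.

## Appendix B: Proof of Theorem 4.1

### B.1 Ordered Columns or Ordered Rows

Suppose first that all columns have identifiers. Fix a target $f$ and $\varepsilon>0$. Choose $\eta>0$ such that inputs within $\eta$ have targets within $\varepsilon$, both in the maximum norm. Write $z_i$ for row $i$.

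**(1) Shifted grids.** Put $Q=(N+1)D$. For $q\in[Q]$, define the pairwise disjoint open sets

$$
\Gamma_q=\bigcup_{m\in\mathbb Z}\Big(\eta\big(m+\tfrac{q-1}{Q}\big),\ \eta\big(m+\tfrac qQ\big)\Big).
$$

Let $\Gamma'_q$ be the union of the open middle thirds of these intervals. Choose a continuous $\gamma_q:\mathbb R\to[0,1]$ that equals $1$ on $\Gamma'_q$ and $0$ outside $\Gamma_q$. Set

$$
w_q(Z)=\max\Big\{0,\ 1-\sum_{i,j}\gamma_q(Z_{ij})\Big\}.
$$

Since $Q>ND$, some $\Gamma_q$ contains no entry of $Z$. Hence $\sum_qw_q(Z)\ge1$.

**(2) Scalar codes.** A *$q$-cell* is a product of $D$ components of $\mathbb R\setminus\Gamma'_q$. These cells are disjoint compact boxes with sides shorter than $\eta$. If $w_q(Z)>0$, every row of $Z$ lies in a $q$-cell.

Enumerate the finitely many $q$-cells that contain a row of an input in $\mathcal K$. Choose a continuous $c_q$ equal to $(N+1)^m$ on the $m$-th cell, and put $s_q(Z)=\sum_ic_q(z_i)$.

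When $w_q(Z)>0$, the pair $(c_q(z_i),s_q(Z))$ determines the cell of $z_i$ and the multiset of the cells of all rows. If $(Z,i)$ and $(Z',i')$ both have positive weight and give the same pair, some row permutation takes $i'$ to $i$ and moves $Z'$ within $\eta$ of $Z$. So $f(Z)_i$ and $f(Z')_{i'}$ differ by at most $\varepsilon$.

Only finitely many pairs occur. There is therefore a continuous $R_q:\mathbb R^2\to\mathbb R^C$ whose value on the pair is within $\varepsilon$ of $f(Z)_i$ whenever $w_q(Z)>0$. It follows that

$$
\frac{\sum_qw_q(Z)\,R_q(c_q(z_i),s_q(Z))}{\sum_qw_q(Z)}\tag{1}
$$

is within $\varepsilon$ of $f(Z)_i$.

**(3) Dividing the work.** Partition $[Q]$ among the columns, with $N+1$ indices for each.

- In $D$ row steps, every entry learns its row.
- In $2(N+1)$ column steps, each column computes $s_q$ and $\sum_{i,j}\gamma_q(Z_{ij})$ for its own indices $q$.
- Each entry now knows its column's terms in the numerator and denominator of (1). Adding them takes $C+1$ row steps.

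The total is at most $2(N+D)+3$.

With node identifiers, transpose the construction. Take $Q=(D+1)N$, let the code of a column record both its cell and $\tau_j$, and let $R_q$ return the corresponding output column (zero for a feature column). This uses $N$ column steps, then $2(D+1)$ row steps, then $N+1$ column steps. Part 1 follows.

### B.2 Finding an Order

One column step gives each entry its column sum. In $D$ row steps it learns the first $F$ power sums of the feature-column sums and the first $C$ power sums of the label-column sums. Its state now determines the rank of its column within its block. Outside $\mathcal E$ this rank is locally constant, so by (A3) it can serve as an identifier.

Alternatively, one row step and $N$ column steps give the rank of each row. Running B.1 with ranks as identifiers amounts to sorting the input, applying the network, and undoing the sort. By the symmetry of $f$, the result approximates $f$. The cheaper option adds $\min\{N,D\}+1$ steps, proving part 2.

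### B.3 The Linear Lower Bound

Choose an interior point $Z^0$ with distinct entries. Let $U\subset\mathcal K$ be a closed ball around it whose $G$-translates are disjoint. Every continuous map $U\to\mathbb R^{N\times C}$ extends to a target: extend it equivariantly to $GU$, apply Tietze's theorem, and average over $G$.

Take disjoint sets $I_1,I_2$ of $\lfloor N/2\rfloor$ rows, and put $d=\lfloor N/2\rfloor D$. For $u,v\in\mathbb S^{d-1}$ and a small fixed $r>0$, obtain $Z(u,v)\in U$ by adding $ru$ to the rows $I_1$ of $Z^0$ and $rv$ to the rows $I_2$. Choose a target whose $(1,F+1)$ entry at $Z(u,v)$ is $\langle u,v\rangle$.

Suppose a network has $w$ column steps, with $2Dw<d$. On $Z(u,u)$, record for every column step and every column the partial sums over $I_1$ and over its complement. By (A1), some $u$ and $-u$ have the same record.

On $Z(u,-u)$, the rows in $I_1$ then have the same states as on $Z(u,u)$, and the other rows have the same states as on $Z(-u,-u)$. This follows by induction: row steps stay within a row, and the three inputs give equal totals at each column step. So the output at $(1,F+1)$ is the same on an input with target $-1$ as on one with target $1$. Error below $1$ thus requires $w\ge\lfloor N/2\rfloor/2$.

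Use entry $(2,F+1)$ of the same target for the transposed construction. This forces at least $\lfloor D/2\rfloor/2$ row steps. Adding the two bounds proves part 3. ∎

## Appendix C: Proof of Theorem 4.2

### C.1 A Network That Makes Every Possible Distinction

We construct one network with the following property. If two entries, possibly of different inputs, have equal final states in it, then they have equal states in every $\mathcal S$-network. Any limit of $\mathcal S$-networks is then constant on the fibres of this final state, and (A3) gives part 1.

**(1) The network.** Use $T=2ND+2N+2D$ rounds. Round $t$ performs one row step and one column step. Both apply a polynomial of degree at most $n=\max\{N,D\}$ to the state at the start of the round. Its coefficient vector $\theta_t$ ranges over the space $\Theta_t$ of all such polynomials. The width is $2T\le4(N+1)(D+1)$.

The *colour* of a row consists of its identifier, if any, and its row-step values so far. The colour of a column consists of $\tau_j$, its identifier, if any, and its column-step values. An entry's state is its input value together with these two colours.

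**(2) Stability.** Given $Z,Z'$, group their $2N$ rows and their $2D$ columns into classes by colour. Call the pair *stable* if any two rows in one class have the same multiset of states, and likewise for columns.

Suppose the pair is stable at some time. Then, across both inputs, the state of an entry in any other $\mathcal S$-network is a function of its present state in ours. This holds initially. It survives a row step, because entries with equal states lie in rows with equal multisets of states. Column steps are treated in the same way. It therefore suffices to choose $\theta$ so that every pair is stable at the start of some round.

**(3) Counting stalls.** A round *stalls* if the pair is unstable at its start and no class splits during it.

Two different multisets of the same size, at most $n$, are separated by the sum of some polynomial of degree at most $n$. To see this, take a linear functional injective on their union and use its first $n$ power sums. Hence, once $Z,Z',\theta_1,\dots,\theta_{t-1}$ are fixed, the vectors $\theta_t$ that cause a stall lie in a proper linear subspace.

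Fix $I\subseteq[T]$ with $|I|=2ND+1$. Let $V_t$ be the set of $(Z,Z',\theta_1,\dots,\theta_t)$ that stall in every round of $I\cap[t]$. States are polynomials in these variables, and stalling is a Boolean combination of equalities between their coordinates. So $V_t$ is semialgebraic.

The fibres of $V_t\to V_{t-1}$ have dimension at most $\dim\Theta_t$, and at most $\dim\Theta_t-1$ when $t\in I$. By (A4),

$$
\dim V_T\le2ND+\sum_t\dim\Theta_t-|I|<\sum_t\dim\Theta_t.
$$

We can thus choose $\theta$ outside the projections of these sets for all of the finitely many $I$. Every pair then stalls at most $2ND$ times. It also has fewer than $2N+2D$ rounds in which a class splits. So it is stable at the start of one of the $T$ rounds.

### C.2 The Quadratic Lower Bound

Choose two columns $j_1,j_2$ in a block that has no identifiers. Let $\mathcal K$ be the $G$-orbit of the cube in which these columns have entries in $[0,1]$ and every other column $j$ has entries in $[2j,2j+1]$. Call the entries in $[0,1]$ *special*. Let $x_i\in\mathbb R^{D-2}$ list the other entries of row $i$ in the order of their ranges.

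**(1) The domain admits universality.** In $D-1$ row steps, every entry learns $x_i$ and the sum of the two special values in its row. A special entry then knows the vector consisting of $x_i$, its own value, and the other special value. By (A2), further column steps give it the multiset of these vectors over its column.

Its state now determines the input, together with its own position, up to $G$. By (A3), it can compute the target at its own position, if that is a label position, and at each non-special label position in its row. At most $C$ row steps deliver the latter values. Hence $W(\mathcal K)<\infty$.

**(2) The hard target.** Let $s_i$ be the difference between the two special entries of row $i$, taken in the same column order for all rows. Let every entry of the target equal

$$
\Phi(Z)=\sum_{i,i'}s_is_{i'}\,e^{-\|x_i-x_{i'}\|^2}.
$$

This function is continuous and $G$-invariant on $\mathcal K$.

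Put $k=\lfloor N/4\rfloor$ and $d=k(D-2)$. Choose $k$ disjoint closed balls of radius $r$, with centres $p_t$, in the range of $x_i$. For $u=(u_1,\dots,u_k)\in\mathbb S^{d-1}$, let $Z(u)$ have an upper and a lower part. Each part contains, for every $t$, the rows

$$
(p_t+ru_t;\ 1,0),\qquad(p_t-ru_t;\ 0,1).
$$

The last two coordinates are the entries in columns $j_1,j_2$. Fill any remaining rows with $(p_1;0,0)$ and count them as upper rows.

Let $\pi$ exchange the two special positions in every lower row, and put $Z'(u)=\pi Z(u)$. The signed measure $\sum_is_i\delta_{x_i}$ is zero for $Z'(u)$ and non-zero for $Z(u)$. The Gaussian kernel is strictly positive definite, so compactness of the sphere gives a constant $c>0$ with

$$
\Phi(Z'(u))=0,\qquad\Phi(Z(u))\ge c\quad\text{for all }u.
$$

**(3) An indistinguishable pair.** Suppose an $\mathcal S$-network has $w$ column steps, with $2w<d$. For each such step on $Z(u)$, record the two numbers

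$$
\sum_{i\text{ upper}}\big(\varphi(h_{ij_1})-\varphi(h_{ij_2})\big),\qquad
\sum_{i\text{ lower}}\big(\varphi(h_{ij_1})-\varphi(h_{ij_2})\big).
$$

Exchanging columns $j_1,j_2$ and the two rows of every pair turns $Z(u)$ into $Z(-u)$ and preserves both parts. The network respects these permutations, so the record is odd in $u$. By (A1), it vanishes at some $u$.

For this $u$, we claim that the state at each position $e$ of $Z'(u)$ equals the state at $\pi(e)$ of $Z(u)$. This holds initially, since $j_1,j_2$ have the same type and no identifiers. Row steps preserve the claim because $\pi$ preserves rows. So do column steps in non-special columns. In the special columns, the two upper partial sums agree and the two lower partial sums agree. Both special columns of both inputs therefore receive the same total, which completes the induction.

The outputs on upper rows coincide for $Z(u)$ and $Z'(u)$, so the error is at least $c/2$. Thus $W_{\mathcal S}(\mathcal K)\ge d/2$. ∎

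## Appendix D: Proof of Theorem 5.1 and Corollary 5.2

**Proof strategy.** An unlabelled node can tell two classes apart only if some pooled value differs between their columns. These differences form an antisymmetric function of the two classes. We show that this function vanishes on a well-separated input.

### D.1 A Borsuk–Ulam Theorem for Two Configurations

**Lemma D.1.** *Let $k=2^r$, $F\ge2$ and $w<(k-1)\widehat F+F$. Let $g:(\mathbb R^F)^k\times(\mathbb R^F)^k\to\mathbb R^w$ be continuous and invariant under permutations of either tuple, with $g(b,a)=-g(a,b)$. Then $g$ has a zero whose $2k$ points have norm at most $1/7$ and pairwise distances at least $1/(8k^3)$.*

All cohomology has coefficients in $\mathbb F_2$, and $\mathrm w$ denotes the total Stiefel–Whitney class. We use three standard facts.

- **(D1)** The top Stiefel–Whitney class of a vector bundle vanishes if the bundle has a nowhere-zero section. Over a closed manifold whose dimension equals the rank, it counts the zeros of a transverse section modulo 2.
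- **(D2)** Let $V$ have rank $m$ over $M$, and let $\alpha$ be the first class of the tautological line bundle on $\mathbb P(V)$. Then $H^*(\mathbb P(V))$ is free over $H^*(M)$ on $1,\dots,\alpha^{m-1}$, and $\sum_i\mathrm w_i(V)\alpha^{m-i}=0$ (Husemoller, 1994). Consequently, the coefficient of $\alpha^{m-1}$ in $\alpha^{m-1+j}$ is the degree-$j$ part of $\mathrm w(V)^{-1}$.
- **(D3)** For a finite complex $M$, let $\widetilde M=(\mathbb S^\infty\times M\times M)/\mathbb Z_2$, where $\mathbb Z_2$ acts antipodally and exchanges the copies of $M$. A class on $\widetilde M$ is determined by its restrictions to the fibre $M\times M$ and the diagonal $\mathbb{RP}^\infty\times M$ (Quillen, 1971, §3).

*Proof.* **(1) The parameter space.** Take the complete binary tree with $k$ leaves. Its automorphism group $P$ has order $2^{k-1}$. Let $\mathcal T\cong(\mathbb S^{F-1})^{k-1}$ consist of the assignments of unit vectors $p_v$ to the non-root vertices in which siblings receive opposite vectors. Every nontrivial automorphism exchanges some pair of siblings, so $P$ acts freely.

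Thus $M_r=\mathcal T/P$ is a closed manifold of dimension $(k-1)(F-1)$. The permutation action on the leaves gives a rank-$k$ bundle $\xi$ over $M_r$. It is the sum of a trivial line and the subbundle $\zeta$ of vectors with coordinate sum zero. Put $e=\mathrm w_{k-1}(\zeta)$.

**(2) We have $e^{F-1}\neq0$.** Consider assignments of real numbers to the non-root vertices in which siblings receive opposite values. Summing along root-to-leaf paths identifies these equivariantly with the sum-zero vectors in $\mathbb R^k$; this is the Haar basis. The first $F-1$ coordinates of the $p_v$ therefore define a section of $\zeta^{\oplus(F-1)}$.

The section vanishes exactly when every $p_v$ is a pole of the sphere. These zeros are transverse, and there are $2^{k-1}=|P|$ of them in $\mathcal T$. They give one point of $M_r$, so (D1) applies.

**(3) We have $\mathrm w(\xi)^{\widehat F}=1$.** We induct on $r$, the case $r=0$ being trivial. Write $M=M_{r-1}$, and let $\xi'$ be its bundle, of rank $n=k/2$. Then

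$$
M_r=(\mathbb S^{F-1}\times M\times M)/\mathbb Z_2\subset\widetilde M,
$$

and $\xi$ is the restriction of the bundle $\widetilde\xi$ induced by $\xi'\times\xi'$. Let $\lambda$ be the line bundle pulled back from the tautological bundle on $\mathbb{RP}^\infty$, and put $\beta=\mathrm w_1(\lambda)$.

On the fibre, $\beta=0$ and $\mathrm w(\widetilde\xi)^{\widehat F}=1$ by induction. On the diagonal, $\widetilde\xi=\xi'\oplus(\lambda\otimes\xi')$, and

$$
\mathrm w(\lambda\otimes\xi')=\sum_i\mathrm w_i(\xi')(1+\beta)^{n-i}.
$$

Raising to the power $\widehat F$ is additive, and by induction it kills $\mathrm w_i(\xi')$ for $i>0$. Hence $\mathrm w(\widetilde\xi)^{\widehat F}$ and $(1+\beta^{\widehat F})^n$ agree on both subspaces. By (D3), they are equal. On $M_r$, the class $\beta$ comes from $\mathbb{RP}^{F-1}$, so $\beta^{\widehat F}=0$.

**(4) A non-zero obstruction.** Let $V=\xi^{\oplus F}$. Then

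$$
\mathbb P(V)=\big(\mathcal T\times\mathbb S^{kF-1}\big)/(P\times\mathbb Z_2),
$$

where $P$ permutes the blocks of $u=(u_1,\dots,u_k)\in\mathbb S^{kF-1}$ and $\mathbb Z_2$ negates $u$. Let $L$ be the tautological line bundle and $\alpha=\mathrm w_1(L)$.

By Step 3, $\mathrm w(V)^{-1}=\mathrm w(\zeta)^{\widehat F-F}$. Its part in degree $j=(k-1)(\widehat F-F)$ is $e^{\widehat F-F}$. By (D2), the coefficient of $\alpha^{kF-1}$ in $e\,\alpha^{kF-1+j}$ is $e^{\widehat F-F+1}$. This is non-zero by Step 2, because $\widehat F\le2F-2$. Since

$$
w\le(k-1)\widehat F+F-1=kF-1+j,
$$

we obtain $e\,\alpha^w\ne0$. By (D1), every continuous section of $\zeta\oplus L^{\oplus w}$ over $\mathbb P(V)$ has a zero.

**(5) The configuration.** For each leaf $t$, let $c_t=\sum_v8^{-\operatorname{depth}(v)}p_v$, summed over the non-root vertices on the path to $t$. Set

$$
a_t=c_t+8^{-r-1}\sqrt k\,u_t,\qquad b_t=c_t-8^{-r-1}\sqrt k\,u_t.
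$$

By the symmetries of $g$, the map

$$
(p,u)\longmapsto\Big(\big(\|u_t\|^2-1/k\big)_{t\le k},\ g(a,b)\Big)
$$

defines a section of $\zeta\oplus L^{\oplus w}$. At a zero, $g(a,b)=0$ and every $\sqrt k\,u_t$ is a unit vector.

The $2k$ points are then path sums in a tree of depth $r+1$, so their norms are at most $\sum_{\ell\ge1}8^{-\ell}=1/7$. Two paths that separate at depth $\ell\le r+1$ give points at distance at least

$$
2\cdot8^{-\ell}-2\sum_{m>\ell}8^{-m}>8^{-\ell}\ge\frac1{8k^3}.\qquad∎
$$

### D.2 Proof of Theorem 5.1

**Part 1.** Let $o$ be the centre of $\Omega$. Define $Z(a,b)$ by placing the labelled nodes of class 1 at $o+a_t$ and those of class 2 at $o+b_t$. Put the other classes at fixed points along one edge of $\Omega$, spaced $1/(Ck)$ apart. Add a copy of every labelled node.

For each label step, take its value in the column of class 1 minus its value in the column of class 2. These differences define a continuous map $g(a,b)$. Permuting either tuple only permutes rows, so it leaves $g$ unchanged. Exchanging the tuples permutes rows and exchanges the two label columns, so it negates $g$. Lemma D.1 gives a zero for which $Z(a,b)$ lies in the copying domain.

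At an unlabelled node, the entries for classes 1 and 2 start in equal states. A row step appends the same value to both. So does a label step, because $g(a,b)=0$. Any other column step appends zero to both. Their outputs are therefore equal.

**Part 2.** Since features have disjoint ranges, $F$ row steps give every entry the vector $x_i$ in range order. With $\psi$ from (A2), use $2kF+1$ label steps to compute $\sum_{i'}Y_{i'c}\psi(x_{i'})$. The state at $(i,F+c)$ now determines $x_i$ and the $k$ labelled points of class $c$. It thus determines the target, and (A3) supplies the readout.

**Part 3.** The ranges provide feature identifiers. If the class sizes are distinct, one column step computes them and so provides label identifiers. Apply Theorem 4.1(1) with these identifiers, as in B.2. ∎

### D.3 Proof of Corollary 5.2

Put $Z(a,b)$ on the leaves. Let $g(a,b)$ list the differences between classes 1 and 2 in:

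- the hub's label states after every layer;
- the columns of $T_F$ and the rows of $T_C$;
- the bias of the feature-to-label map.

The bias of the label-to-feature map is already invariant under label permutations. The map $g$ has $\sum_\ell K^{(\ell)}+2F+1<(k-1)\widehat F+F$ coordinates and satisfies the hypotheses of Lemma D.1.

At the resulting zero, exchanging classes 1 and 2 fixes all hub states and all mixing terms. It also fixes the initial state of each unlabelled leaf. A layer computes the next state of a leaf equivariantly from its current state, the hub's state and the mixing terms. By induction, the exchange fixes every state of that leaf, including its output. ∎
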